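# A Short Proof of the Identification of Joint Probabilities of Potential Outcomes and Observed Variables under Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashimoto, Kawakami and Tian (2026) identified the joint probabilities of potential outcomes and observed variables when a discrete treatment never lowers an ordinal outcome and raises it by at most one level. This paper gives a short proof of their theorem, in both its experimental and observational forms and under the original assumptions. We append one auxiliary potential outcome, after which every response type takes exactly one step. The indicator of a response type is then the difference of two threshold indicators, and all the identification formulas are expectations of this single identity. No linear system is solved, no matrix is inverted, and the response types are not divided into cases.

## 1 INTRODUCTION

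Many counterfactual quantities, including the probabilities of causation and the moments of causal effects, are linear in the joint probabilities of potential outcomes (POs) and observed variables (OVs). For a treatment $X$ with $d_X$ levels and an outcome $Y$, these are the probabilities $\mathbb P(Y_0,\dots,Y_{d_X-1},X,Y)$. Each subject reveals only one PO, so their identification requires assumptions, and monotonicity is the most familiar one.

Pearl (1999) and Tian and Pearl (2000) used monotonicity with a binary treatment and outcome. Wang et al. (2017) used it for a binary response to an ordered treatment. For a binary treatment and an ordinal outcome, Zhang et al. (2025) obtained identification from the monotonic incremental treatment effect (MITE) assumption $0\le Y_1-Y_0\le1$.

Hashimoto et al. (2026) extended MITE to any number of treatment levels. Alongside a linear program for bounds, they proved an identification theorem with explicit formulas, for experimental data (their Theorem 2) and for observational data (their Theorem 3). This theorem is our subject. Its original proof solves a linear system in two families of unknowns, once for each type of data.

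The closest later work is by Koch and Imai (2026). They derive identifiability under MITE from a general matrix criterion, assuming that $X$ is independent of the whole vector of POs. They also remark that two formulas, one for constant response types and one for the others, can be read from the support. Table 1 compares these arguments, and Appendix A gives details.

**Table 1:** Arguments for identification under MITE.

| Research | Treatment | Argument |
|---|---|---|
| Zhang et al. (2025) | Binary | Solve the marginal equations |
| Hashimoto et al. (2026) | Discrete | Difference, telescope and back-substitute the marginal equations; three further lemmas for observational data |
| Koch and Imai (2026), Theorem 1 and Example 3 | Discrete | General criterion and invertibility of a similarity matrix, under joint independence |
| Koch and Imai (2026), Eq. (3) | Discrete | Two formulas stated for two kinds of response type, under joint independence |
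| This paper | Discrete | One indicator identity for all response types and both types of data |

In this paper, we append the auxiliary outcome $Y_{d_X}:=Y_0+1$. MITE then says just that $Y_0\le Y_1\le\dots\le Y_{d_X}$. These integers rise by one in total, so they take exactly one step. The step leaves level $y$ at position $k$ precisely when $Y_k\le y<Y_{k+1}$, and this event has probability
$$\mathbb P(Y_k\le y)-\mathbb P(Y_{k+1}\le y).$$
This is the experimental theorem. Intersecting the same event with $\{X=x\}$ gives the observational theorem.

Two ingredients come from elsewhere. Writing a threshold-crossing probability as a difference of distribution functions is standard under monotonicity (Angrist and Imbens, 1995; Tian and Pearl, 2000). Closing a chain of inequalities with its first term plus one is the usual description of the fundamental alcove of type $A$ (see Humphreys, 1990, Chapter 4). Our contribution is to observe that the second device reduces the entire theorem to the first. The proof relies on no cited result.

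## 2 MOTIVATING EXAMPLE

**Variables.** Let $X\in\{0,1,2\}$ be a level of study time and $Y\in\{0,1,2\}$ a grade. Suppose that more study never lowers a student's grade and gains at most one level overall. Seven response types $(Y_0,Y_1,Y_2)$ are possible, of which three are constant and four are not. The distinction disappears when we append $Y_3=Y_0+1$.

| $(Y_0,Y_1,Y_2)$ | $Y_3$ | The unique step |
|---|---|---|
| $(0,0,0)$ | $1$ | $Y_2\le0<Y_3$ |
| $(0,0,1)$ | $1$ | $Y_1\le0<Y_2$ |
| $(0,1,1)$ | $1$ | $Y_0\le0<Y_1$ |
| $(1,1,1)$ | $2$ | $Y_2\le1<Y_3$ |
| $(1,1,2)$ | $2$ | $Y_1\le1<Y_2$ |
| $(1,2,2)$ | $2$ | $Y_0\le1<Y_1$ |
| $(2,2,2)$ | $3$ | $Y_2\le2<Y_3$ |

Consider the question:

> *What fraction of students would receive the middle grade however long they studied?*

The fourth row gives the answer $\mathbb P(Y_2\le1)-\mathbb P(Y_3\le1)$. Both terms are known from an experiment, because the second equals $\mathbb P(Y_0\le0)$.

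## 3 NOTATIONS AND BACKGROUND

We write $[d]=\{0,\dots,d-1\}$ and use $\mathbb I(\cdot)$ for indicators. The treatment $X$ takes values in $[d_X]$. The outcome $Y$ and the POs $Y_0,\dots,Y_{d_X-1}$ take values in $[d_Y]$. A *response type* is a value of the vector of POs.

We use the usual consistency property: $Y=Y_x$ on $\{X=x\}$. For observational data we take $\mathbb P(X=x)>0$ for all $x$, which is needed for the conditional probabilities in the original statement to be defined.

**Assumptions in Previous Works.** The following are Assumptions 1 and 12 of Hashimoto et al. (2026).

**Assumption 1** (Exogeneity). For each $x\in[d_X]$, $Y_x$ is independent of $X$.

**Assumption 2** (MITE). The event
$$M=\{0\le Y_s-Y_t\le1\ \text{ for all } s,t\in[d_X]\text{ with } s>t\}$$
has probability one.

Assumption 1 concerns one PO at a time. In general it is weaker than independence between $X$ and the vector of POs.

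## 4 MONOTONICITY WITH AN AUXILIARY OUTCOME

**Auxiliary Outcome.** We define
$$Y_{d_X}:=Y_0+1. \tag{1}$$
This is only notation: it corresponds to no new intervention and may take the value $d_Y$. Its distribution is known whenever that of $Y_0$ is, and it is independent of $X$ whenever $Y_0$ is.

**Response Types.** For $k\in[d_X]$ and $y\in[d_Y]$, let
$$E_{k,y}=\{Y_j=y+\mathbb I(j>k)\ \text{ for all } j\in[d_X]\}.$$
On this event the first $k+1$ POs equal $y$ and the rest equal $y+1$, so distinct pairs $(k,y)$ give disjoint events. The choice $k=d_X-1$ gives the constant response type.

**Proposition 1.** *On $M$, exactly one of the events $E_{k,y}$ occurs, and for all $k\in[d_X]$ and $y\in[d_Y]$,*
$$\mathbb I(E_{k,y})=\mathbb I(Y_k\le y)-\mathbb I(Y_{k+1}\le y). \tag{2}$$

The left side involves all the POs, while each term on the right involves only one. All proofs are in Appendix B.

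## 5 IDENTIFICATION WITH THE AUXILIARY OUTCOME

### 5.1 Identifying the Joint Probabilities

The next two statements are Theorems 2 and 3 of Hashimoto et al. (2026), with their sums of point probabilities written as cumulative probabilities.

**Experimental Data.** The first is the expectation of Eq. (2).

**Theorem 1** (Identification from experimental data). *Suppose that Assumption 2 holds. For $y\in[d_Y]$,*
$$\mathbb P(Y_0=\dots=Y_{d_X-1}=y)=\mathbb P(Y_{d_X-1}\le y)-\mathbb P(Y_0\le y-1). \tag{3}$$
*For $k\in[d_X-1]$ and $y\in[d_Y-1]$,*
$$\begin{aligned}&\mathbb P(Y_0=\dots=Y_k=y,\ Y_{k+1}=\dots=Y_{d_X-1}=y+1)\\&\qquad=\mathbb P(Y_k\le y)-\mathbb P(Y_{k+1}\le y).\end{aligned} \tag{4}$$
*Every other response type has probability zero. Hence the distributions $\mathbb P(Y_x)$ identify the joint probabilities of the POs and all their linear combinations.*

**Observational Data.** The second is the expectation of Eq. (2) multiplied by $\mathbb I(X=x)$. For $j\in[d_X]$, write $F_j(y)=\mathbb P(Y\le y\mid X=j)$.

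**Theorem 2** (Identification from observational data). *Suppose that Assumptions 1 and 2 hold, and let $x\in[d_X]$. For $y\in[d_Y]$,*
$$\begin{aligned}&\mathbb P(Y_0=\dots=Y_{d_X-1}=y,\ X=x,\ Y=y)\\&\qquad=\{F_{d_X-1}(y)-F_0(y-1)\}\,\mathbb P(X=x).\end{aligned} \tag{5}$$
*For $k\in[d_X-1]$ and $y\in[d_Y-1]$,*
$$\begin{aligned}&\mathbb P\big(Y_0=\dots=Y_k=y,\ Y_{k+1}=\dots=Y_{d_X-1}=y+1,\ X=x,\ Y=y+\mathbb I(x>k)\big)\\&\qquad=\{F_k(y)-F_{k+1}(y)\}\,\mathbb P(X=x).\end{aligned} \tag{6}$$
*Every other value of $(Y_0,\dots,Y_{d_X-1},X,Y)$ has probability zero. Hence $\mathbb P(X,Y)$ identifies the joint probabilities of the POs and OVs and all their linear combinations.*

**Remark.** The proof shows that $\mathbb P(E_{k,y},X=x)=\mathbb P(E_{k,y})\,\mathbb P(X=x)$. Under MITE, the joint independence assumed by Koch and Imai (2026) therefore follows from Assumption 1.

### 5.2 Bounding the Error under Probability-limited MITE

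Hashimoto et al. (2026) also allow monotonicity to fail for a limited fraction of subjects, and they compute bounds by linear programming. Since Eq. (2) holds subject by subject, it gives an explicit error bound in that setting. This extension is not needed for the theorems above.

**Proposition 2.** *Replace Assumption 2 by $\mathbb P(M)\ge1-\epsilon$. Then Eqs. (3) and (4) hold with absolute error at most $\epsilon$, and so do Eqs. (5) and (6) under Assumption 1. The bound $\epsilon$ cannot be reduced in general.*

## 6 CONCLUSION

One auxiliary outcome turns the one-level cap in MITE into an ordinary monotonicity inequality. Every response type is then a single threshold crossing, and both forms of the identification theorem follow by taking expectations.

The argument is specific to MITE. For general support restrictions, the criterion of Koch and Imai (2026) and the linear programs of Hashimoto et al. (2026) remain the appropriate tools.

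# Appendix

## A DETAILS OF THE ARGUMENTS IN PREVIOUS WORKS

**Solving the Marginal Equations.** Hashimoto et al. (2026) follow the method that Zhang et al. (2025) used for $d_X=2$. They introduce one family of unknowns for the constant response types and another for the rest, and express each $\mathbb P(Y_i=j)$ in these unknowns. Differencing in $i$ and summing over $j$ recovers the second family. Back-substitution and a telescoping double sum recover the first. For observational data, they repeat the calculation given $X=x$, add two more lemmas, and finish with three cases. Eq. (2) replaces all of this algebra.

**Inverting a Matrix.** Koch and Imai (2026, Theorem 1) prove that a support restriction identifies the joint distribution exactly when an associated similarity matrix is invertible. For MITE, they index response types by their sums and obtain the entries $\max\{d_X-|i-j|,0\}$. This route needs the general criterion, the computation of the matrix, and its nonsingularity. Their Theorem 2 characterizes identifiable expectations through additive representations on the support. Eq. (2) is an explicit representation of that kind, proved directly.

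**Reading the Support.** Eq. (3) of Koch and Imai (2026) is the nearest precursor of our proof, and the observation that the formulas can be seen without solving equations is theirs. Their example divides the response types into constant and increasing ones and states a formula for each, without writing out a verification. Completing it along those lines takes two different checks:

1. A constant type is the event $\{Y_0\ge y\}\setminus\{Y_{d_X-1}>y\}$, by monotonicity. The two sets are nested because of the one-level cap.
2. An increasing type is the event $\{Y_{k+1}>y\}\setminus\{Y_k>y\}$, by monotonicity and the cap. The two sets are nested because of monotonicity.

Definition (1) removes the division and leaves a single check. In addition, their setting assumes that the response type is independent of $X$, whereas Theorem 2 requires this to be proved.

**Comonotonicity.** Kawakami and Tian (2026) identify joint expectations of two comonotonic POs through the Fréchet–Hoeffding upper bound. To reach Theorem 1 in this way, one would show that MITE implies comonotonicity, apply the multivariate form of that bound, and recover point probabilities from the joint distribution function. Our proof uses none of these steps.

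## B PROOFS

**Proof of Proposition 1.** On $M$ we have $Y_0\le\dots\le Y_{d_X-1}\le Y_0+1=Y_{d_X}$. The increments $Y_{k+1}-Y_k$, $k\in[d_X]$, are thus nonnegative integers with sum one. So one of them, say at $k=K$, equals one, and the others vanish. Each of the conditions $E_{k,y}$ and $Y_k\le y<Y_{k+1}$ therefore holds exactly when $(k,y)=(K,Y_0)$. Since $Y_k\le Y_{k+1}$, the indicator of the latter is the right side of Eq. (2). $\square$

**Proof of Theorem 1.** Taking expectations in Eq. (2) gives
$$\mathbb P(E_{k,y})=\mathbb P(Y_k\le y)-\mathbb P(Y_{k+1}\le y).$$
This is Eq. (4) when $k<d_X-1$ and, by Eq. (1), it is Eq. (3) when $k=d_X-1$. The response types listed in the theorem account for all the events $E_{k,y}$ except those requiring a PO to equal $d_Y$, which are empty. They cover $M$, so every other type has probability zero. $\square$

**Proof of Theorem 2.** Each of $Y_0,\dots,Y_{d_X}$ is independent of $X$. Multiplying Eq. (2) by $\mathbb I(X=x)$ and taking expectations therefore gives
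$$\mathbb P(E_{k,y},X=x)=\{\mathbb P(Y_k\le y)-\mathbb P(Y_{k+1}\le y)\}\,\mathbb P(X=x).$$
By exogeneity and consistency, $\mathbb P(Y_j\le y)=F_j(y)$ for $j\in[d_X]$, and so $\mathbb P(Y_{d_X}\le y)=F_0(y-1)$. On $E_{k,y}\cap\{X=x\}$, consistency forces $Y=y+\mathbb I(x>k)$. This proves Eqs. (5) and (6). These events cover $M$, so every other value has probability zero. $\square$

**Proof of Proposition 2.** Since $E_{k,y}\subseteq M$, the left side of Eq. (2) vanishes outside $M$. The right side always lies in $[-1,1]$. The two sides thus differ by at most $\mathbb I(M^c)$, and the expectations taken in the two preceding proofs differ by at most $\mathbb P(M^c)\le\epsilon$.

For the last claim, take $d_X=d_Y=2$ and let $(Y_0,Y_1)$ equal $(1,0)$ with probability $\epsilon$ and $(0,1)$ otherwise. With $k=y=0$, the two sides of Eq. (4) are $1-\epsilon$ and $1-2\epsilon$. $\square$
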